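# Hidden Actions Make Clock Drift Exponentially Costly in Heavy-Tailed Multiplayer Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract—** Cooperative multiplayer bandit algorithms usually coordinate through a common round counter. We study what losing it costs when rewards have only a bounded moment of order $1+\varepsilon$. Each of $M$ players has $K$ arms and wakes at an unknown rate, which is bounded below and may drift by a known factor $\Phi$. When actions are observed, the minimax regret over a known horizon $T\ge K^M$ is that of a centralized bandit with $K^M$ arms, up to logarithmic factors. When actions are hidden, we give an algorithm that matches a centralized bandit with $(1+\Phi(K-1))^M$ arms, again up to logarithmic factors. We prove that this is optimal, even if all players receive the same reward, when rates may vary over $[1/\Phi,1]$, $K\ge C_\Phi M^5$ and $T\ge(\Phi K)^{2M}$. For such rates and horizons, a loss exponential in $M$ is unavoidable for every $K\ge2$ and every $\Phi>1$. Unequal but constant rates cause no such loss.

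## I. Introduction

In a cooperative multiplayer bandit, every player picks one of its own arms, and rewards depend on the resulting joint arm. Feng, Parada, Jiang, Yi and Chang [1] study this model with heavy-tailed rewards under three information structures:

- **Problem A:** hidden actions and a common reward.
- **Problem B:** observed actions and independent rewards.
- **Problem C:** hidden actions and independent rewards.

Their underlying question is what each kind of missing information costs. Their bounds suggest that hidden actions alone are free, and that difficulty arises only when rewards are private too.

All three of their algorithms also use a resource that this classification omits: every player takes part in every round and knows its index. The common index keeps the statistics identical in Problem A, the cycle aligned in Problem B, and the exploration schedule aligned in Problem C. Devices that cannot communicate, however, cannot usually keep their clocks together.

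We remove the common clock and find a different answer. Under drift, hidden actions are exponentially costly in the size of the team, whether or not the reward is shared.

### A. Related Works

*a) Heavy-Tailed Bandits:* With $N$ arms, the centralized minimax regret is of order $N^{\varepsilon/(1+\varepsilon)}T^{1/(1+\varepsilon)}$ up to logarithms [4]. We use truncation and rare-spike instances as in [4], and an exponential moment bound in the style of Catoni [5]. We choose estimation windows by intersecting confidence intervals, a form of Lepski's method [6].

*b) Multi-Agent Multi-Armed Bandits:* The three information structures come from [2], and [3] obtains logarithmic regret with observed actions. Like [1], these works are synchronous. Independent gradient learners with a common reward are studied in [7], where global guarantees require certificates excluding coordination traps. Asynchrony has been studied in collision models [8]–[10], which have no arbitrary joint reward table. Bounds on relative speed are standard in distributed computing [11].

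*c) Payoff-Based Learning:* Switching at random when payoffs fall below a benchmark is the idea of aspiration learning [12], [13], and moods appear in [14]. Reference [15] reaches team optima with synchronized phases, and [16] reaches equilibria without synchronization. These are convergence results and do not give minimax regret. Spending time on an arm in inverse relation to its gap goes back to [17].

### B. Our contribution

We prove three results, each with a single rule or construction behind it.

1. **An algorithm for hidden actions** (Theorem 2). All players run the same rule, with no labels, agreed ordering or shared coins. It allows arbitrary dependence between their rewards.
2. **Immunity of Problem B** (Theorem 3). With observed actions, drift does not enlarge the effective number of arms.
3. **A lower bound for Problems A and C** (Theorem 4). It holds against all strategies, including those with labels and shared coins. At long horizons it is exponential for every $K\ge2$, and matches Theorem 2 when $K\ge C_\Phi M^5$.

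To our knowledge, these are the first minimax bounds for joint-action bandits with drifting clocks.

## II. Preliminary

### A. Heavy-Tailed Rewards

Player $i\in\{1,\dots,M\}$ has a set $\mathcal A_i$ of $K_i\ge2$ arms. Let $\mathcal A=\prod_i\mathcal A_i$ and $N=|\mathcal A|$. Fix $\varepsilon\in(0,1]$ and write
$$p=1+\varepsilon,\qquad q=(1+\varepsilon)/\varepsilon\ge2 .$$
Each joint arm $a$ has an unknown reward law $\nu_a$ with mean $\mu_a$ and $\mathbb E_{\nu_a}|X|^p\le1$. Any known moment bound reduces to this by scaling.

Fix an optimal joint arm $a^*$, with mean $\mu^*$; it need not be unique. Let $\Delta_a=\mu^*-\mu_a\in[0,2]$, and let $\Delta_{\min}$ be the least positive gap. If $a(t)$ is played in round $t$, the regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{a(t)}$.

### B. Extension to Players without a Common Clock

Play starts from an arbitrary joint arm $a(0)$. Each round has three steps.

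1. A scheduler decides which players are *awake*.
2. Awake players choose their arms, using fresh coins if they wish. Sleeping players keep their previous arms.
3. Each awake player observes a reward whose conditional law is $\nu_{a(t)}$. A sleeping player observes nothing and does not notice the round.

A player therefore knows how often it has woken, but it is not told $t$. In Problem A the awake players see the same reward, and in Problems B and C they see independent rewards. Only in Problem B do they also see $a(t)$. Let $\mathcal F_t$ be the full history through round $t$.

**Definition 1:** Let $0<\rho\le1\le\Phi$. A *$(\rho,\Phi)$-scheduler* is one for which there are constants $r_i\ge\rho$, unknown to the players, with
$$r_i\le \Pr(i\text{ is awake in round }t\mid\mathcal F_{t-1})\le\Phi r_i\qquad\text{for all }i,t .$$
It may react to the history and may correlate the players' wake-ups.

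The case $\rho=1$ is the model of [1]. The case $\Phi=1$ describes clocks with different but constant speeds. Define
$$N_\Phi=\prod_{i=1}^M\bigl(1+\Phi(K_i-1)\bigr),\qquad\text{so that}\quad N\le N_\Phi\le\Phi^MN .$$

## III. Main Results

Both algorithms know $T,\varepsilon$ and $\rho$. They set $\ell=\lceil C\log T/(\varepsilon\rho)\rceil$ for a large absolute constant $C$, and use the same estimator.

Let $w(n)=4(\ell/\max\{n,1\})^{1/q}$ and $C_0=[-1,1]$. For $n\ge1$, clip the player's last $n$ observations to $\pm(n/\ell)^{1/p}$ and average them. Let $C_n$ be the closed interval of length $w(n)$ centered at this average.

- The player's *estimate* $m$ is the left endpoint of $C_0\cap\dots\cap C_n$, for the largest available $n$ that leaves this set nonempty.
- Its *record* $\theta$ is its largest estimate so far.

Initially $m=\theta=-1$.

### A. Problems A and C

A player who sees neither the other actions nor the time cannot attribute a reward to a joint arm. It can still estimate the current gap, by its shortfall $\theta-m$. In `mHT-Redraw`, it redraws its arm with probability proportional to the $q$-th power of this shortfall. All players estimate the same gap, so they speed up and slow down together.

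The algorithm takes one more input, an integer $W\ge N_\Phi$. Set
$$\kappa=\ell^{-9q},\quad \eta_k=2\ell^{3-4k},\quad B=W\ell^6,\quad u_0=1,\quad u_{k+1}=\left\lceil \frac{\ell^5B}{\kappa\eta_k^q}\right\rceil .$$
A player has a level $k$ and is either *restless* or *calm*. The corresponding response functions are
$$f_k(x)=\kappa\max\{x,\eta_k\}^q,\qquad f_k^\circ(x)=f_k(x)\min\{1,e^{x/\eta_k-\ell}\}.$$
Restless players eventually leave even the best arm. Calm players stay on an arm that is nearly optimal.

**Algorithm 1: `mHT-Redraw`**

Start restless, with $k=s=n=0$. At each wake-up:

1. Increase $s$ by one. Let $\lambda=f_k(\theta-m)$ if restless, and $\lambda=f_k^\circ(\theta-m)$ if calm.
2. With probability $\lambda$, *redraw*: choose a uniform arm from $\mathcal A_i$. Otherwise keep the current arm.
3. After a redraw, increase $n$ by one if restless or if $s>u_k$.
4. Observe the reward and update $m$ and $\theta$.
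5. If calm, and either $n\ge B$ or $s\ge2\ell u_k$, become restless and set $n=0$. Otherwise, if restless and $n\ge\ell^3B$, become calm, increase $k$ by one, and set $n=0$.

Step 5 realigns the team at every level. If an early player's search lowers the reward, the others redraw often and become restless too. If it does not, the search is slow enough for their timers to catch up.

**Theorem 2:** Let $N_\Phi\le W\le T$, and let all players run `mHT-Redraw`. Under any $(\rho,\Phi)$-scheduler and any dependence between the players' rewards within a round, with probability at least $1-1/T$,
$$\sum_{t\le T}\Delta_{a(t)}^q\le \ell^{9q+11}W. \tag{1}$$
Consequently,
$$R_T\le \ell^{15}\,W^{\frac{\varepsilon}{1+\varepsilon}}T^{\frac1{1+\varepsilon}}\qquad\text{and}\qquad R_T\le \ell^{9q+11}\,W\Delta_{\min}^{-1/\varepsilon}+2 .$$

The proof is in Appendix A. For $\Phi=1$ we may take $W=N$. Constant speeds therefore give the centralized rate up to a polynomial in $\ell$.

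### B. Problem B

Observed actions let the players pass a turn among themselves. They agree on a cycle through $\mathcal A$ in which consecutive joint arms differ in one coordinate. The *owner* of $a$ is the player whose coordinate changes on leaving $a$.

**Algorithm 2: `mHT-Relay`**

1. At each wake-up, observe the joint arm and the reward, and update $m$ and $\theta$.
2. During the $k$-th visit to an arm that you own, let $n$ count your observations in this visit. Once $n=2^k$ or $m+w(n)<\theta$, advance the cycle at your next wake-up.
3. Otherwise keep your arm.

**Theorem 3:** Let $T\ge N$, and let all players run `mHT-Relay` in Problem B. Under any $(\rho,\Phi)$-scheduler, with probability at least $1-1/T$, every suboptimal $a$ is played at most $\ell^4(12/\Delta_a)^q$ times. Consequently,
$$R_T\le12\,\ell^2N^{\frac{\varepsilon}{1+\varepsilon}}T^{\frac1{1+\varepsilon}}+2 .$$

The proof is in Appendix B.

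### C. The Cost of Hidden Actions

The hard scheduler hurries a player whenever it holds its component of the optimal arm. It also perturbs every speed at random, so that the team cannot exploit a predictable bias. The hardest heavy-tailed instances pay zero except for rare spikes, so a common reward does not help the players keep time.

**Theorem 4:** Let $K_i=K\ge2$, $\Phi>1$, $\rho\le1/\Phi$ and $T\ge(\Phi K)^{2M}$. For every strategy in Problem A or C, with shared randomness allowed, some instance and $(\rho,\Phi)$-scheduler give
$$R_T\ge \frac1{150}\left(\frac{N_{\rm eff}}{M}\right)^{\frac{\varepsilon}{1+\varepsilon}}T^{\frac1{1+\varepsilon}}, \tag{2}$$
where one may take:

1. $N_{\rm eff}=(\Phi K)^M$, if $K\ge C_\Phi M^5$;
2. $N_{\rm eff}=((1-\gamma)\Phi K)^M$, if $\gamma\in(0,1)$ and $K\ge K_0(\Phi,\gamma)$;
3. $N_{\rm eff}=c_\Phi(b_\Phi K)^M$, for every $K\ge2$.

The constants $C_\Phi,c_\Phi>0$ and $b_\Phi>1$ depend only on $\Phi$. Moreover, for $T\ge N$, (2) holds with $N_{\rm eff}=N$ in all three problems, even if nobody sleeps.

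The proof is in Appendix C. Since $M\le\log_2T$, the three theorems combine as follows.

**Corollary 5:** Fix $\varepsilon$, $\Phi>1$ and $\rho=1/\Phi$, and let $T\ge(\Phi K)^{2M}$. Up to powers of $\log T$, the minimax regret is:

| Problem | Minimax regret | Range |
|---|---|---|
| B | $K^{M\varepsilon/(1+\varepsilon)}\,T^{1/(1+\varepsilon)}$ | $K\ge2$ |
| A and C | $(\Phi K)^{M\varepsilon/(1+\varepsilon)}\,T^{1/(1+\varepsilon)}$ | $K\ge C_\Phi M^5$ |

For every fixed $K\ge2$ and $T=\lceil(\Phi K)^{2M}\rceil$, the minimax regret of Problems A and C exceeds that of Problem B by a factor $e^{\Omega(M)}$ as $M\to\infty$.

## IV. Conclusion

When clocks drift, the decisive information is the other players' actions. With it, the team learns at the centralized rate. Without it, for large $K$, each player's $K$ arms count as about $\Phi K$, even when rewards are shared.

For small $K$ we prove an exponential loss but do not determine its base. The logarithmic factors are large and have not been optimized. We also assume that all players are present from the first round, and that $T$, $\varepsilon$, $\rho$, the moment bound and a bound on $N_\Phi$ are known.

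## Appendix A: Proof of Theorem 2

Since $2^M\le N\le T$, we may take $C$ so large that
$$\ell\ge1000\max\{M,q,1/\rho,\log_2T\},\qquad e^{-\rho\ell}\le T^{-1000}.$$
We use these facts without comment.

A player's level, mood and record in round $t$ mean their values at the start of that round. Let $\lambda_i(t)$ be its redraw probability if it wakes. This is $\mathcal F_{t-1}$-measurable, and every response is at most $\kappa\eta_0^q\le\ell^{-3}$ on $[0,2]$.

For an interval $I$ of rounds, let $J_i(I)$ count player $i$'s redraws, and let $J=\sum_iJ_i$. Put
$$\Gamma_i(I)=\sum_{t\in I}\Pr(i\text{ redraws in round }t\mid\mathcal F_{t-1}).$$
Each summand lies in $[\rho\lambda_i(t),\lambda_i(t)]$.

### 1. Concentration

Let $\mathcal G_t\in\mathcal F_t$ be the event that the following hold for every player within rounds $1,\dots,t$.

- **(G1)** The clipped average of any $n$ consecutive observations is within $w(n)/2$ of the average of their conditional means.
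- **(G2)** The player wakes at least once in any $\ell$ consecutive rounds.
- **(G3)** Every interval $I$ satisfies $J_i(I)\le2\Gamma_i(I)+\ell$ and $\Gamma_i(I)\le2J_i(I)+2\ell$.

**Lemma 6:** $\Pr(\mathcal G_T)\ge1-1/(2T)$. On $\mathcal G_t$, through round $t$, every record is at most $\mu^*$. Moreover, a player whose last $n\ge0$ observations come from $a$ has $|m-\mu_a|\le w(n)$.

*Proof.* Let $\psi$ clip to $[-1,1]$. Checking $x<-1$, $|x|\le1$ and $x>1$ gives $e^{\psi(x)}\le1+x+|x|^p$. With $\beta=(\ell/n)^{1/p}$, an observation $X$ with conditional mean $\mu$ therefore satisfies
$$\mathbb E\, e^{\pm\psi(\beta X)}\le e^{\pm\beta\mu+\ell/n}$$
conditionally. By the supermartingale Chernoff bound, a given block of $n$ observations has $|\sum(\psi(\beta X)-\beta\mu)|\le2\ell$, except with probability $2e^{-\ell}$. Dividing by $n\beta$ gives (G1).

Each case of (G2) fails with probability at most $e^{-\rho\ell}$. Each inequality in (G3) fails with probability at most $e^{-\ell}$, because $e^{J_i-(e-1)\Gamma_i}$ and $e^{(1-1/e)\Gamma_i-J_i}$ are supermartingales. The total failure probability is at most $5MT^2e^{-\rho\ell}\le 1/(2T)$.

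By (G1), every left endpoint of an interval $C_n$ is at most $\mu^*$. If the last $n$ observations come from $a$, then $C_0,\dots,C_n$ all contain $\mu_a$. Hence both $m$ and $\mu_a$ lie in $C_n$. ∎

### 2. The players respond at nearly the same rate

*Epoch $k$* consists of the rounds in which the lowest level among the players is $k$. A round $t$ of epoch $k$ is *regular* if $\mathcal G_{t-1}$ holds and
$$\theta_i\ge\mu^*-\ell^{-3}\eta_k\quad\text{for all }i. \tag{3}$$

A *run* is a maximal interval with no redraw except possibly in its last round. If round $t$ has $d$ predecessors in its run, put $j_t=\lfloor d/\ell\rfloor$. By (G2), each player's last $j_t$ observations before round $t$ come from $a(t-1)$.

In epoch $k$, write $\Delta_t=\Delta_{a(t-1)}$ and $y_t=\max\{\Delta_t,\eta_k\}$. Call round $t$ *settled* if $w(j_t)\le\ell^{-3}y_t$. These quantities and properties are $\mathcal F_{t-1}$-measurable.

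**Lemma 7:** The following hold for the regular rounds of epoch $k$.

(a) In a settled round, every player has $\lambda_i(t)\le2\kappa y_t^q$. A player at level $k$ with response $f\in\{f_k,f_k^\circ\}$ has $|\lambda_i(t)/f(\Delta_t)-1|\le1/(2\ell)$.

(b) Over the unsettled rounds of one run, both $\sum\kappa y_t^q$ and each $\sum\lambda_i(t)$ are at most $\ell^{-3}$.

*Proof.* By Lemma 6 and (3), a player's shortfall $x$ satisfies
$$-w(j_t)-\ell^{-3}\eta_k\le x-\Delta_t\le w(j_t).$$
Also $\lambda_i(t)\le f_k(x)$, since all levels are at least $k$.

(a) Here $|x-\Delta_t|\le2\ell^{-3}y_t$. So $\log f_k$ differs between $x$ and $\Delta_t$ by at most $4q\ell^{-3}$. If $y_t\ge2\ell\eta_k$, the extra factor in $f_k^\circ$ equals one at both points. Otherwise its logarithm differs by at most $4\ell^{-2}$. The total is at most $8\ell^{-2}$, which gives both claims.

(b) Here $y_t<\ell^3w(j_t)$. Both summands are therefore at most
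$$\kappa\bigl(2\ell^3w(j_t)\bigr)^q=\frac{8^q\ell^{1-6q}}{\max\{j_t,1\}}.$$
Each value of $j_t$ occurs at most $\ell$ times in a run. The sum is at most $8^q\ell^{2-6q}(2+\log T)\le\ell^{-3}$. ∎

For an interval $I$ of regular rounds in epoch $k$, let $Q(I)$ be the sum of $\kappa y_t^q$ over its settled rounds. If all players use the same response $f$ throughout $I$, also define
$$h_t=f(\Delta_t)\,\mathbf 1\{t\text{ is settled}\},\qquad h(I)=\sum_{t\in I}h_t .$$

**Lemma 8:** For such an interval, on $\mathcal G_{\max I}$,
$$J(I)\le\ell\,(Q(I)+\ell),\qquad \sum_{t\in I}\kappa y_t^q\le2Q(I)+1. \tag{4}$$
With a common response, the first bound also holds with $h(I)$ in place of $Q(I)$. If player $i$ stays at level $k$ in one mood throughout $I$, then
$$Q(I)\le\ell\,(J_i(I)+\ell)+\begin{cases}0&\text{if it is restless},\\ |I|\,\kappa(\ell\eta_k)^q&\text{if it is calm.}\end{cases} \tag{5}$$

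*Proof.* The interval meets at most $J+1$ runs, so Lemma 7 gives $\Gamma_i\le2Q+\ell^{-3}(J+1)$. By (G3),
$$J\le4MQ+2M\ell^{-3}(J+1)+M\ell .$$
Rearranging gives the first bound, and the argument with $h$ is identical. The second bound follows from $\sum\kappa y_t^q\le Q+\ell^{-3}(J+1)$.

A restless player has $\Gamma_i\ge\rho Q/2$, so (G3) gives (5). For a calm player, apply the same reasoning to the settled rounds with $\Delta_t\ge\ell\eta_k$. Every other round contributes at most $\kappa(\ell\eta_k)^q$ to $Q$. ∎

### 3. The team finds the optimum despite the scheduler

Fix $k$ and a mood. Let $I$ be the set of regular rounds in which all players have that level and mood. Players never return to an earlier level and mood, records never decrease, and the events $\mathcal G_t$ decrease. Hence $I$ is an interval, and $\{t\in I\}\in\mathcal F_{t-1}$.

A *hold* is an interval $I'\subseteq I$ without redraws, in which $a^*$ is played and $h(I')\ge1/\ell$.

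**Lemma 9:** Except with probability $e^{-\ell}$, if $h(I)\ge W\ell^4$ then $I$ contains a hold.

*Proof.* *A comparison chain.* Let $Y_t\in\{0,1\}^M$ mark the coordinates in which $a(t)$ agrees with $a^*$. Consider independent continuous-time chains $Z_i$ on $\{0,1\}$, with upward and downward rates
$$v_i^+=\Bigl(1-\frac1\ell\Bigr)\frac{r_i}{K_i},\qquad v_i^-=\Bigl(1+\frac1\ell\Bigr)\frac{\Phi r_i(K_i-1)}{K_i}.$$
Put $v_i=v_i^++v_i^-\ge\rho/2$ and
$$\pi_i=\frac{v_i^+}{v_i}\ge\frac{1-2/\ell}{1+\Phi(K_i-1)} .$$
Let $F(z)$ be the probability that $Z$, started at $z$, equals $\mathbf 1$ at an independent exponential time of mean $\ell$:
$$F(z)=\int_0^\infty\frac{e^{-s/\ell}}{\ell}\prod_i\bigl(\pi_i+(z_i-\pi_i)e^{-v_is}\bigr)\,ds .$$
The function $F$ is nondecreasing in each coordinate. Restricting the integral to $s\ge\ell$ shows that $1/(4W)\le F\le1$. If $\mathcal L$ is the generator of $Z$, first-step analysis gives $\mathcal LF(z)=F(z)/\ell$ for $z\ne\mathbf 1$.

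*One round.* Let $t\in I$ and $z=Y_{t-1}\ne\mathbf 1$, and condition on $\mathcal F_{t-1}$.

Suppose first that $t$ is settled. The redraw coins are independent of each other and of the awake set. By Lemma 7(a), the probability that player $i$ alone redraws thus lies between $(1-1/\ell)r_ih_t$ and $(1+1/\ell)\Phi r_ih_t$. The probability of two or more redraws is at most $(2Mh_t)^2$. Since $F$ is monotone and nonnegative, and $h_t\le\ell^{-3}$,
$$\mathbb E F(Y_t)\ge F(z)+h_t\mathcal LF(z)-4M^2h_t^2F(z)\ge F(z)\,e^{h_t/(4\ell)}. \tag{6}$$
If $t$ is unsettled, keeping only the event of no redraw gives
$$\mathbb EF(Y_t)\ge F(z)\,e^{-2\sum_i\lambda_i(t)}. \tag{7}$$

*One trial.* A trial starts at a stopping time $\sigma$. Its first part ends at the first $t\ge\sigma$ for which $Y_t=\mathbf 1$, or $h((\sigma,t])\ge8\ell^2$, or $t+1\notin I$. This part *fails* if it ends with $Y_t\neq\mathbf 1$ and $h((\sigma,t])\ge8\ell^2$.

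Let $\Lambda_t$ be the sum of $\sum_i\lambda_i$ over the unsettled rounds of $(\sigma,t]$. By (6) and (7),
$$\Psi_t=F(Y_t)\exp\Bigl(2\Lambda_t-\frac{h((\sigma,t])}{4\ell}\Bigr)$$
is a submartingale until the first part ends.

For $t\in I$, the event $\mathcal G_{t-1}$ holds, and $(\sigma,t]$ meets at most $J((\sigma,t-1])+1$ runs. Lemmas 7(b) and 8 give
$$2\Lambda_t\le2M\ell^{-3}\bigl(\ell\,h((\sigma,t])+\ell^2+1\bigr)\le1+\frac{h((\sigma,t])}{8\ell}.$$
So $\Psi_t\le e$ throughout, and $\Psi_t\le e^{1-\ell}\le1/(8W)$ on failure. Since $\Psi_\sigma\ge1/(4W)$, optional stopping shows that the first part avoids failure with conditional probability at least $1/(8eW)\ge1/(22W)$.

If the first part ends at $a^*$, a second part follows. It lasts until someone redraws, or $h$ gains $1/\ell$, or $I$ ends. It *fails* if someone redraws. Its rounds lie in one run, so by Lemma 7 it fails with conditional probability at most
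$$M\bigl(\ell^{-3}+2(\ell^{-1}+\ell^{-3})\bigr)\le\tfrac12 .$$

*Repetition.* Start the first trial just before $I$, and start a new one after each failure. Each trial avoids failure with conditional probability at least $1/(44W)$, and increases $h$ by at most $9\ell^2$.

Except with probability $e^{-\ell}$, one of the first $44W\ell$ trials does not fail. It either produces a hold or reaches the end of $I$. The latter implies $h(I)\le396W\ell^3<W\ell^4$. ∎

From now on assume $\mathcal G_T$, and the conclusion of Lemma 9 for each of the at most $2T$ pairs of a level and a mood. This has probability at least $1-1/T$. There are two consequences.

**(Calm)** A calm interval $I$ has $h(I)<W\ell^4$. Indeed, $h_t\le e^{-\ell}$ at $a^*$, so a hold would need more than $T$ rounds. Lemma 8 then gives $J(I)<B$.

**(Restless)** If a restless interval $I$ at level $k$ has $Q(I)\ge W\ell^4$, then (3) holds for $k+1$ at its end. Indeed, $h=Q$ here, so there is a hold, and it lasts at least $1/(\ell\kappa\eta_k^q)$ rounds. Every player obtains $n\ge1/(2\ell^2\kappa\eta_k^q)$ consecutive observations of $a^*$. The claim follows from Lemma 6, because
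$$w(n)\le4(2\ell^3)^{1/q}\ell^{-9}\eta_k\le\ell^{-7}\eta_k=\ell^{-3}\eta_{k+1}.$$

### 4. The players realign at every level

Define the following rounds, each equal to $T+1$ if it does not occur:

- $\alpha_k$: the first round in which all levels are at least $k$;
- $\beta_k$: the first round in which some player is restless at level $k$;
- $\beta_k'$: the first round by which every player has been restless at level $k$;
- $\omega_k$: the first round in which some player has level $k+1$.

Epoch $k$ is $[\alpha_k,\alpha_{k+1})$.

**Lemma 10:** If $\alpha_k\le T$, then $\alpha_k\le u_k$, epoch $k$ is regular, and
$$\sum_{t\in[\alpha_k,\alpha_{k+1})}\kappa y_t^q\le7\ell^4B. \tag{8}$$

*Proof.* The first two claims hold for $k=0$, since $\ell^{-3}\eta_0=2$. Assume them for $k$. We prove (8), and then the first two claims for $k+1$. For $k=0$ we have $\alpha_0=\beta_0'=1$, so Steps 1 and 2 are unnecessary.

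*Step 1: the first restless player is triggered by its timer.* A calm player at level $k$ cannot become restless during its first $u_k$ wake-ups. As $\alpha_k\le u_k$, all players are calm at level $k$ on $[\alpha_k,\beta_k)$. By (Calm), fewer than $B$ redraws occur there.

So if $\beta_k\le T$, the trigger was $s\ge2\ell u_k$, and $\beta_k>2\ell u_k$. By (G2), every player has then woken more than $u_k$ times. Its further redraws at this level are all counted.

*Step 2: everyone joins before anyone finishes.* By (G2), every timer fires by round $2\ell^2u_k$. Thus $I=[\alpha_k,\beta_k')$ has length at most $2\ell^2u_k$.

Some player is calm throughout $I$, and by Step 1 it redraws at most $2B$ times. By (5),
$$Q(I)\le\ell(2B+\ell)+2\ell^2u_k\,\kappa(\ell\eta_k)^q\le3\ell B+4\ell^{7-3q}B\le7\ell B .$$
By (4), $J(I)\le8\ell^2B<\ell^3B/2$. If $\beta'_k\le T$, every player is therefore restless at level $k$ in round $\beta_k'$, with more than half its budget left.

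*Step 3: the records improve.* If $\omega_k\le T$, then more than $\ell^3B/2$ redraws occur in $[\beta_k',\omega_k)$, where all players are restless. By (4), this interval has $Q\ge W\ell^4$. By (Restless), epoch $k+1$ is regular.

*Step 4: the epoch is short.* Some player is restless at level $k$ throughout $[\beta_k',\alpha_{k+1})$, and it redraws at most $\ell^3B$ times. By (5), this interval has $Q\le2\ell^4B$. The whole epoch thus has $Q\le3\ell^4B$, and (4) gives (8).

Since $y_t\ge\eta_k$, the epoch lasts at most $7\ell^4B/(\kappa\eta_k^q)\le u_{k+1}/2$ rounds. Also $\alpha_k\le u_k\le u_{k+1}/2$. Hence $\alpha_{k+1}\le u_{k+1}$. ∎

Reaching level $k\ge2$ takes more than $u_{k-1}\ge2^k$ rounds, so there are at most $2+\log_2T$ epochs. Sum (8) over them, use $y_t\ge\Delta_{a(t-1)}$, and add $2^q$ for round $T$. The result is at most $\ell^5B/\kappa=\ell^{9q+11}W$, which is (1).

Finally,
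$$\sum_t\Delta_{a(t)}\le T^{1/p}\Bigl(\sum_t\Delta_{a(t)}^q\Bigr)^{1/q},\qquad \sum_t\Delta_{a(t)}\le\Delta_{\min}^{1-q}\sum_t\Delta_{a(t)}^q .$$
The exceptional event contributes at most $2$ to the regret. Since $9+11/q\le14.5$ and $q-1=1/\varepsilon$, both regret bounds follow. ∎

## Appendix B: Proof of Theorem 3

*The cycle exists.* List the values of the first $M-1$ coordinates in reflected Gray code order $v_1,\dots,v_n$. Traverse this list with last coordinate $1$. Return through $v_n,\dots,v_1$, sweeping the last coordinate over $2,\dots,K_M$ at each entry, alternately upward and downward. One more change closes the cycle.

*The team follows it.* A player moves only if its last observation was of an arm that it owns. By induction, that arm is still being played, because no other player can have moved. The owner also ends each visit, so it knows the visit number.

*Visits are short.* Assume (G1) and (G2), whose proofs in Lemma 6 apply to any algorithm. At $a^*$ we have $m+w(n)\ge\mu^*\ge\theta$. So the $k$-th completed visit to $a^*$ lasts at least $2^k$ rounds, and there are at most $1+\log_2T\le\ell/6$ laps.

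For a suboptimal $a$, let $n_a$ be the least $n\ge1$ with $w(n)<\Delta_a/3$. Then $n_a\le2\ell(12/\Delta_a)^q$. Consider the $k$-th visit to $a$.

- If $2^{k-1}\ge\ell n_a$, the visit to $a^*$ in lap $k-1$ made every record at least $\mu^*-w(n_a)$. After $n_a$ observations, the owner of $a$ would have $m+w(n_a)\le\mu_a+2w(n_a)<\theta$. So it leaves by then.
- Otherwise it leaves after at most $2^k<2\ell n_a$ observations.

By (G2), each visit lasts at most $3\ell^2n_a$ rounds. Multiplying by the number of laps gives the first claim. Hence $\sum_t\Delta_{a(t)}^q\le12^q\ell^4N$, and Hölder's inequality gives the second. ∎

## Appendix C: Proof of Theorem 4

### 1. Reduction to a silent run

We choose a random *target* set of joint arms, and a scheduler depending on it. In the *silent run*, all rewards are zero. Let $V$ count the rounds that this run spends in the target.

**Lemma 11:** Suppose that $4/3\le n\le T$ and $\Pr(V\le T/n)\ge1/3$. Then some instance and one of these schedulers give
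$$R_T\ge\frac1{24}\Bigl(\frac{n}{2M}\Bigr)^{1/q}T^{1/p}.$$

*Proof.* Let $\chi=n/(2MT)$. Target arms pay $\chi^{-1/p}$ with probability $\chi$ and zero otherwise. All other arms pay zero. The moment bound holds, and the gap is $\chi^{1/q}$.

Draw in advance the rewards for the successive rounds spent in the target, independently of the silent run. With probability at least $1/2$, the first $\lfloor T/n\rfloor$ of these rounds pay zero to every player. If also $V\le T/n$, the true run equals the silent run. So with probability at least $1/6$, at least $T/4$ rounds are suboptimal. Average over the target. ∎

If nobody sleeps and the target is one uniform joint arm, then $\mathbb EV=T/N$ in all three problems. Markov's inequality permits $n=2N/3$, which proves the last claim of the theorem.

For the other claims, any admissible $n\ge N_{\rm eff}/15$ yields (2). If $N_{\rm eff}<20$, the choice $n=2N/3$ already suffices.

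### 2. The scheduler

Take $\rho=1/\Phi$; the scheduler below is also valid for any smaller $\rho$. Let
$$0<\delta\le\delta_0=\min\{1/10,\Phi-1\},\qquad \xi=\rho\delta^2 .$$
The target is a uniform joint arm $x$. Draw $U_1,\dots,U_M$ independently and uniformly from $[\rho,\rho(1+\delta)]$.

Let $b_i(s)$ be player $i$'s arm after its $s$-th wake-up. An arm is *frequent at $s$* if it occurs more than $\xi s$ times among $b_i(1),\dots,b_i(s)$. Step $s\ge1$ is *rushed* if $b_i(s)=x_i$ and $x_i$ is not frequent at $s$.

A player whose current step is rushed wakes with probability $1$. Any other player wakes with probability $U_i$, independently. This is a $(\rho,\Phi)$-scheduler. Considering the last rushed step shows that at most $\xi s$ of the first $s$ steps are rushed.

Condition on all the players' coins. In the silent run of Problem A or C, a player sees only zeros. Each sequence $b_i$ is therefore fixed and does not depend on $x$. The pairs consisting of $x_i$ and player $i$'s wake-up process are independent across $i$.

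### 3. Counting visits

Let $S_i(t)$ count player $i$'s wake-ups through round $t$, and put $t_0=T/(\Phi K)^M$. The compensator of $S_i(t)$ lies in $[\rho t,\rho(1+\delta)t+\xi t]$. Let $\mathcal E$ be the event that
$$S_i(t)\in L_t:=\bigl[\rho(1-\delta^2)t,\ \rho(1+\delta+2\delta^2)t\bigr]\quad\text{for all }i\text{ and }t\in[t_0,T].$$
By the Azuma–Hoeffding inequality and a union bound, $\Pr(\mathcal E^c)\le1/8$ provided that
$$2M\xi^{-2}e^{-2\xi^2t_0}\le1/8. \tag{9}$$
This condition also implies $\xi t_0\ge1$.

**Lemma 12:** Under (9), for $t\ge t_0$,
$$\Pr\bigl(S_i(t)\in L_t\text{ and step }S_i(t)\text{ is rushed}\bigr)\le\frac{e^{7\delta}}{\Phi K}.$$

*Proof.* Fix $x_i$ and a rushed step $s\le t$. This step lasts one round, so $S_i(t)=s$ exactly when the $s$-th wake-up occurs in round $t$.

Let $g\le\xi s$ of the earlier steps be rushed, and put $n=s-g\ge1$ and $k=t-g$. The event says that $n$ geometric variables with parameter $U_i$ sum to $k$. By the beta integral, its probability is at most
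$$\frac1{\rho\delta}\int_0^1\binom{k-1}{n-1}u^n(1-u)^{k-n}\,du=\frac{n}{\rho\delta\,k(k+1)}\le\frac{s}{\rho\delta(1-\delta^2)^2t^2}.$$
A given step can be rushed only if $x_i=b_i(s)$, which has probability $1/K$. The interval $L_t$ contains at most $\rho\delta(1+4\delta)t$ integers, each at most $\rho(1+2\delta)t$. Summing over them gives
$$\frac{\rho(1+4\delta)(1+2\delta)}{K(1-\delta^2)^2}\le\frac{e^{7\delta}}{\Phi K}.\qquad∎$$

It remains to control the frequent arms. Let $H_{ij}$ be the set of arms occurring more than $\xi\rho2^{j-1}$ times among player $i$'s first $2^{j+1}$ steps. Then
$$|H_{ij}|\le D:=4\Phi^2/\delta^2 .$$
If $2^j\le t<2^{j+1}$ and $S_i(t)\in L_t$, then every arm frequent at $S_i(t)$ lies in $H_{ij}$.

For an integer $z\ge0$, let $\mathcal E'$ be the event that at most $z$ players have $x_i\in H_{ij}$, for every dyadic scale $j$ meeting $[t_0,T]$. There are at most $3M\log_2(\Phi K)$ such scales. So $\Pr(\mathcal E'^c)\le1/8$ provided that
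$$3M\log_2(\Phi K)\binom{M}{z+1}\Bigl(\frac DK\Bigr)^{z+1}\le\frac18. \tag{10}$$

Suppose that $a(t)=x$ for some $t\ge t_0$ at scale $j$, and that $\mathcal E\cap\mathcal E'$ holds. Then at most $z$ players have $x_i\in H_{ij}$, and all the others satisfy the event of Lemma 12. By independence,
$$\Pr\bigl(a(t)=x,\ \mathcal E\cap\mathcal E'\bigr)\le\sum_{k\le z}\binom Mk\Bigl(\frac DK\Bigr)^k\Bigl(\frac{e^{7\delta}}{\Phi K}\Bigr)^{M-k}\le\frac1{N'},$$
where
$$N'=(\Phi K)^Me^{-8\delta M}(D\Phi/\delta)^{-z}.$$
The last step uses $(D\Phi)^k\le(D\Phi/\delta)^z\delta^k$ and $(1+\delta)^M\le e^{\delta M}$.

The rounds before $t_0$ contribute at most $t_0\le T/N'$ visits. Markov's inequality therefore gives
$$\Pr(V>5T/N')\le\tfrac18+\tfrac18+\tfrac14=\tfrac12 .$$
This holds for every value of the players' coins. By Lemma 11 with $n=N'/5$, it suffices to arrange (9), (10) and $N'\ge N_{\rm eff}/3$.

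### 4. Choice of parameters

Throughout, $t_0\ge K^M\ge KM$.

*Claim 1.* Take $\delta=\delta_0/M$ and $z=0$. Then $N'\ge(\Phi K)^M/3$. The left side of (10) is $O_\Phi(M^4\log(K)/K)$, and $\xi^{-2}=O_\Phi(M^4)$. Both conditions hold when $K\ge C_\Phi M^5$.

*Claim 2.* Take
$$\delta=\min\{\delta_0,\gamma/9\},\qquad \zeta=\delta/\log(D\Phi/\delta),\qquad z=\lfloor\zeta M\rfloor .$$
Then $N'\ge(e^{-9\delta}\Phi K)^M\ge((1-\gamma)\Phi K)^M$.

Put $y=eD/(\zeta K)$, and take $K$ large enough that $y\le1/2$. Since $M<(z+1)/\zeta$, the left side of (10) is at most
$$3\zeta^{-1}\log_2(\Phi K)\,(z+1)y^{z+1}\le3\zeta^{-1}\log_2(\Phi K)\,y .$$
This tends to zero as $K\to\infty$, uniformly in $M$. So does the left side of (9). This determines $K_0(\Phi,\gamma)$.

*Claim 3.* Choose $\gamma$ with $(1-\gamma)\Phi=\sqrt\Phi$, and let $K_0=K_0(\Phi,\gamma)\ge2$. Let $g$ be the least integer with $K^g\ge K_0$. Then $K^{g-1}<K_0$ and $g\le g_0:=\lceil\log_2K_0\rceil$.

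Form $M'=\lfloor M/g\rfloor$ groups of $g$ players, and always wake the members of a group together. Any remaining players are always awake, and the target does not restrict their coordinates.

In the silent run, each group follows a fixed sequence of arms from a set of size $K^g$. Also $T\ge(\Phi K^g)^{2M'}$. The count of visits from Claim 2 thus applies to the groups, and gives
$$N'\ge(\sqrt\Phi\,K^g)^{M'}\ge\frac{\bigl(\Phi^{1/(2g_0)}K\bigr)^M}{K_0\sqrt\Phi}.$$
If $M'=0$, the right side is at most one and the bound with $N_{\rm eff}=N$ suffices. Take $b_\Phi=\Phi^{1/(2g_0)}$ and $c_\Phi=1/(K_0\sqrt\Phi)$. ∎
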